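# On Core Computation Beyond the T-Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlob and Nash showed that, for weakly acyclic constraints, the core of a chase result can be computed in polynomial time. Meier, Schmidt and Lausen asked whether this carries over to their $T$-hierarchy of termination conditions. We determine how far the result can be extended, and at what cost. Let $\Sigma$ be a fixed set of TGDs and EGDs such that every chase sequence on every instance with $n$ values has length $O(n^d)$. We show that, given a null-free instance $I$ and a terminating chase sequence for it, the core can be computed in time $|I|^{O(d(d+e))}$, where $e$ bounds the number of existential variables per TGD. This answers the question for every termination condition that bounds all chase sequences polynomially. We then prove that the quadratic exponent is optimal under the Exponential Time Hypothesis. For every large $d$ we construct such a set of TGDs, with $e\le4$, for which the chase runs in time $O(n^d)$ while the core requires time $|I|^{\Omega(d^2)}$.

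## 1 Introduction

The chase repairs a database that violates a set of constraints, and it underlies query optimization, data integration and data exchange [4,5]. Its result often contains redundant null values. Consider a schema with an edge relation $E$ and a node relation $S$, and the constraints
$$S(x)\to\exists y\,E(x,y),\qquad S(x),E(x,y)\to E(x,x).$$
On $\{S(a)\}$ the chase first adds $E(a,n_1)$ and then $E(a,a)$. Mapping $n_1$ to $a$ removes the first of these atoms. What remains when no such simplification is possible is the *core*, which is the smallest universal solution in data exchange [6].

Computing the core of an arbitrary instance is NP-hard [1,6]. Chase results are special, however. Gottlob and Nash [8] gave a polynomial algorithm for weakly acyclic constraints, which was refined in [14]. Marnette [11] gave one for constraints whose oblivious (Skolem) chase always terminates. To our knowledge these are the most general results of this kind. They rest on a constant bound on the depth of nulls.

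Meier, Schmidt and Lausen [12] introduced safety, c-stratification, inductive restriction and the $T$-hierarchy. Their Theorems 3, 5, 6 and 7 have a common conclusion: all chase sequences on all instances have polynomial length. They close by asking whether the results of [8] extend to the $T$-hierarchy. We study this question for the common conclusion itself, and hence for every improvement of the hierarchy that retains it. The conclusion does not bound the depth of nulls, as was observed in [10] and as Section 4.1 also shows.

**An upper bound.** If all chase sequences have length $O(n^d)$, then cores can be computed in polynomial time for inputs without nulls. For a bounded number of existential variables per TGD, and once a terminating sequence is known, the exponent is $O(d^2)$. The proof combines two ideas.

*(1) Chasing many homomorphisms at once.* We search for homomorphisms from the chase result into a model by extending partial ones step by step. There may be exponentially many of these. We encode them in one small instance and replay the rest of the chase on it.

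*(2) Reading the length bound backwards.* Partial homomorphisms with different futures force the replay to create different values. Since even the worst chase sequence is short, there are few different futures, and one representative of each suffices.

**A matching lower bound.** One might hope that the core costs only a fixed polynomial of the time needed for the chase. Under the Exponential Time Hypothesis (ETH) this is false, and the exponent $d^2$ is optimal. We construct TGDs whose chase has length $n^{O(k)}$ on every instance and in every order, but whose core reveals whether a graph has a clique of size $k^2$. Gottlob [7] showed that core computation is intractable in the size of the blocks of nulls. Large blocks are not created by single heads here, since each TGD has at most four existential variables. The bodies do grow with $k$, but we show that the chase can nevertheless be executed in time $n^{O(k)}$. The lower bound concerns the guarantee of [12]; we do not claim that our sets belong to the $T$-hierarchy.

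**Structure.** Section 2 fixes notation. Sections 3 and 4 prove the two bounds. Section 5 applies the upper bound to the classes of [12], and Section 6 concludes.

**Additional remarks.** Looking for a homomorphism that merges two values, and extending homomorphisms along the chase, are ideas from [8]. Keeping a small representative family goes back to Monien [13]. Our lean steps are a local form of the core chase [4] and resemble the frugal chase [9]. Section 4.1 adapts the "emergency brake" technique of [10].

## 2 Preliminaries

**Databases.** An *instance* $I$ is a finite set of atoms over constants and labeled nulls. We write $dom(I)$ for its set of values and $|I|$ for its number of atoms. It is *ground* if it contains no nulls. We put $[k]=\{1,\dots,k\}$.

**Homomorphisms and cores.** Homomorphisms preserve atoms and fix all constants. A subinstance $K'\subseteq K$ is a *retract* of $K$ if some homomorphism $K\to K'$ is the identity on $dom(K')$. The *core* of $K$ is its smallest retract. It is unique up to isomorphism and embeds into the image of every endomorphism of $K$.

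If $f$ is a non-injective endomorphism of $K$, then $f$ permutes $D=f^{|dom(K)|}(dom(K))$. A suitable power of $f$ therefore retracts $K$ onto the proper subinstance induced by $D$. We call the passage to this subinstance *shrinking by $f$*.

**Constraints and chase.** A *constraint* is a TGD $\varphi(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y)$ or an EGD $\varphi(\bar x)\to x_i=x_j$, possibly with constants. A *model* is an instance that satisfies the set $\Sigma$ under consideration. Retracts of models are models. By $e$ we denote the largest number of existential variables in a TGD of $\Sigma$.

We use the standard chase, as in [12]. A step applies a constraint at a match of its body at which it is violated. A TGD step adds the head with fresh nulls. An EGD step replaces a null by the other value, and it fails on two distinct constants. A *chase sequence* is any sequence of steps. It is *terminating* if it ends in a model.

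**Definition 1.** $\Sigma$ has *degree* $d\ge1$ if there is a number $c$ such that every chase sequence on every instance $I$, ground or not, has length at most $c\,(|dom(I)|+1)^d$. □

Multiplicative constants may depend on $\Sigma$. Constants hidden in exponents are absolute.

## 3 Computing Cores

This section proves the upper bound. We first normalize chase steps, then bound the number of partial homomorphisms that must be told apart, and finally give the algorithm.

### 3.1 Lean Steps

We want to replay a step at many matches. The following example shows that these replays can block one another.

**Example 1.** Let $\alpha:=E(x,y)\to\exists z\,E(x,z),S(z),S(y)$. On $\{E(a,b),E(a',b)\}$, the step for $(a,b)$ adds $S(b)$ and thereby satisfies $\alpha$ at $(a',b)$. The null created by this step is redundant at once. □

We will see that such redundancy is the only obstacle.

**Definition 2.** A *pruned step* $K\to K'$ is either an EGD step, or a TGD step $K\to K''$ followed by passing to a retract $K'$ of $K''$ with $K\subseteq K'$. It is *lean* if it is an EGD step, or if every endomorphism of $K'$ that fixes $dom(K)$ is injective. Its *canonical map* $K\to K'$ is the substitution or the inclusion, respectively. □

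A TGD step is made lean by shrinking at most $e$ times. Each time we try at most $|dom(K'')|^e$ maps.

**Lemma 1.**

(a) Let $M$ be a model and $h:K\to M$ a homomorphism. No EGD step on $K$ fails. For each pruned step with canonical map $\iota:K\to K'$ there is an *extension* $h':K'\to M$ with $h'\iota=h$.

(b) For every sequence of pruned steps there is a chase sequence from the same instance that applies the same constraints in the same order.

**Proof.** (a) For an EGD, $h$ identifies the two values because $M$ is a model. For a TGD, send the fresh nulls to witnesses in $M$ and restrict to $K'$.

(b) We maintain a chase sequence ending in some $J\supseteq K$, together with a retraction $r:J\to K$ onto the current pruned instance. A constraint violated at a match in $K$ is violated there in $J$, since $r$ would map a witness in $J$ to one in $K$. So we can apply the same step to $J$. For a TGD, extend $r$ by the identity on the fresh nulls and compose it with the retraction $K''\to K'$. For an EGD with substitution $q$, the restriction of $qr$ retracts $q(J)$ onto $q(K)$. □

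### 3.2 Representative Homomorphisms

Let $K_0\to\dots\to K_m$ be lean steps and let $M$ be a model. Let $N\ge m$ bound the number of atoms and values of each of these instances. Write $\iota_t:K_t\to K_m$ for the composition of the canonical maps, and fix $x,y\in dom(K_m)$. For a homomorphism $h:K_t\to M$ put
$$out(h):=\{(g(x),g(y))\mid g:K_m\to M\text{ is a homomorphism with }g\iota_t=h\}.$$
For a set $F$ of such homomorphisms, $out(F)$ is the union of the sets $out(h)$ with $h\in F$.

**Lemma 2.** Let $\Sigma$ have degree $d$. Given a nonempty set $F$ of homomorphisms $K_t\to M$, one can compute in time $(|F|+N)^{O(1)}$ a subset $F'$ of size $O(N^{4d})$ with $out(F')=out(F)$.

**Proof.** A *bundle* over $K$ is an instance $B$ with homomorphisms $\pi:B\to K$ and $\sigma_h:K\to B$ for $h\in F$, such that $\pi\sigma_h=\mathrm{id}$. We construct bundles $B_t,\dots,B_m$ over $K_t,\dots,K_m$. Each arises from the previous one by pruned steps, and the maps $\sigma_h$ commute with the canonical maps.

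*The first bundle.* For a null $a$ of $K_t$, let $\sigma_h(a)$ be a null named $(a,h(a))$. Put $B_t:=\bigcup_h\sigma_h(K_t)$. The first projection is $\pi$. The second projection is a homomorphism $\lambda_t:B_t\to M$ with $\lambda_t\sigma_h=h$. However large $F$ is, $B_t$ has only $O(N^2)$ values.

Now let $B$ be the bundle over $K=K_s$, and let $K\to K'=K_{s+1}$ apply $\alpha$ at the match $\mu$. We construct the next bundle $B',\pi',\sigma'_h$.

*Replaying an EGD.* Let the step equate $a$ and $b$ by the substitution $q$. For each $h$ in turn, equate the current images of $\sigma_h(a)$ and $\sigma_h(b)$ if they differ. These are steps of $\alpha$, and none fails, by Lemma 1(a) and the existence of $\lambda_t$. Let $\hat q:B\to B'$ be their composition.

The map $q\pi$ identifies all equated pairs, so $q\pi=\pi'\hat q$ for a homomorphism $\pi'$. Likewise $\hat q\sigma_h=\sigma'_hq$ for a homomorphism $\sigma'_h$. Then $\pi'\sigma'_hq=q$, and so $\pi'\sigma'_h=\mathrm{id}$.

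*Replaying a TGD.* Let $H$ be the head added by the unpruned step, $\rho:K\cup H\to K'$ the retraction, and $Z$ the set of new nulls that survive in $K'$. Call two nulls of $Z$ adjacent if they share an atom of $K'$, and call the connected components *blocks*. The *boundary* $\partial P$ of a block $P$ consists of the values outside $Z$ that share an atom with $P$.

Extend $\sigma_h$ to $\sigma'_h$ by sending $z\in P$ to a new null named $(z,\sigma_h|_{\partial P})$. Put
$$B':=B\cup\bigcup_h\sigma'_h(K'),\qquad \pi'(z,f):=z,$$
and let $\pi'$ agree with $\pi$ on $B$. Thus $B'$ contains one *copy* $(P,f)$ of the atoms meeting $P$ for each map $f=\sigma_h|_{\partial P}$ that occurs. Every atom with a new null belongs to exactly one copy.

Add the sets $\sigma'_h(K')$ one at a time, and let $B^\circ$ be the current instance. We claim:

> If $\alpha$ is satisfied at $\sigma_h\mu$ in $B^\circ$, then $\sigma'_h(K')\subseteq B^\circ$.

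Indeed, a witness extends $\sigma_h$ to a homomorphism $g:K'\to B^\circ$. The endomorphism $\theta:=\pi'g$ of $K'$ fixes $dom(K)$. By leanness it is an automorphism, so it permutes the blocks and preserves their boundaries.

Consider a block $P=\theta(Q)$. As $Q$ is connected, $g$ maps it into a single copy $(P,f)$, and this copy is present in $B^\circ$. Let $a\in\partial P=\partial Q$, and take an atom $A$ that contains $a$ and meets $Q$. Then $g(A)$ is the copy of $\theta(A)$ in $(P,f)$. Comparing the entries at the position of $a$ gives $f(a)=g(a)=\sigma_h(a)$. Hence $(P,f)$ is the very copy that $\sigma'_h$ uses. Finally, an atom $A\in K'$ without nulls from $Z$ satisfies $\sigma'_h(A)=g(A)\in B^\circ$. This proves the claim.

So whenever $\sigma'_h(K')\not\subseteq B^\circ$, we can apply $\alpha$ at $\sigma_h\mu$. For $z\in Z$, name the corresponding fresh null $\sigma'_h(z)$ unless this null is already present. Sending the fresh null for each new null $z$ of $H$ to $\sigma'_h(\rho(z))$ retracts the result onto $B^\circ\cup\sigma'_h(K')$. This is a pruned step.

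*Counting.* By Lemma 1(b) and Definition 1, the whole replay takes $O(N^{2d})$ pruned steps. So $B_m$ has $O(N^{2d})$ values. Let $\sigma^m_h$ be the maps of the last bundle, and call $(\sigma^m_h(x),\sigma^m_h(y))$ the *signature* of $h$. Let $F'$ contain one homomorphism for each signature that occurs. Then $|F'|=O(N^{4d})$. The bundles are given explicitly and are computed without searching for matches, which gives the time bound.

*Equal signatures give equal sets $out$.* Fix $h\in F$ and $g:K_m\to M$ with $g\iota_t=h$. Starting from $\lambda_t$, we construct successive extensions $\lambda_s:B_s\to M$ such that $\lambda_s\sigma_h=g\iota_s$ in the bundle over $K_s$.

For an EGD, $\lambda_s$ factors through $\hat q$ by Lemma 1(a), and the equation is preserved.

For a TGD, choose for each $h'\in F$ an extension $g_{h'}:K'\to M$ of $\lambda_s\sigma_{h'}$, with $g_h=g\iota_{s+1}$. For each copy $(P,f)$ pick some $h'$ that uses it, preferring $h$, and put $\lambda_{s+1}(z,f):=g_{h'}(z)$. The atoms of this copy are mapped into $g_{h'}(K')$. Any other new atom has the form $\sigma_{h'}(A)$ for some $h'$ and is mapped to $g_{h'}(A)$. So $\lambda_{s+1}$ is a homomorphism, and it satisfies the equation.

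Now let $h'$ have the signature of $h$, and put $g':=\lambda_m\sigma^m_{h'}$. Then $g'\iota_t=\lambda_t\sigma_{h'}=h'$, and $g'$ agrees with $g=\lambda_m\sigma^m_h$ on $x$ and $y$. Hence $out(h)\subseteq out(h')$, and equality follows by symmetry. □

### 3.3 The Algorithm

**Theorem 1.** Let $\Sigma$ be a fixed set of TGDs and EGDs of degree $d$. Given a ground instance $I$ and a terminating chase sequence of length $\ell$ from $I$, the core of its result $U$ can be computed in time $(|I|+\ell)^{O(d+e)}$, and hence in time $|I|^{O(d(d+e))}$.

**Proof.** We first compute lean steps $I=K_0\to\dots\to K_m$ with $m\le\ell$, and a homomorphism $j:U\to K_m$. To do so, follow the given sequence and maintain a homomorphism $j$ from its current instance to the current $K_t$. Suppose the given sequence applies $\alpha$ at $\mu$. If $\alpha$ is violated at $j\mu$, make a lean step there. No such step fails, because $K_t$ maps to $U$ by Lemma 1(a). Afterwards $\alpha$ holds at the image of $\mu$, so $j$ can be extended. We may take $N=O(|I|+\ell)$.

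Start with $M:=U$. Throughout, $M$ is a retract of $U$, and therefore a model that contains $I$. For each pair of distinct $a,b\in dom(M)$ we search for a homomorphism $g:K_m\to M$ that identifies $x:=j(a)$ and $y:=j(b)$.

Since $I$ is ground, the inclusion is the only homomorphism $K_0\to M$. Let $F_0$ consist of it. Obtain $F_{t+1}$ by listing the at most $N^e$ extensions of each member of $F_t$ and applying Lemma 2. Then $out(F_{t+1})=out(F_t)$. So $F_m$ contains a suitable $g$ if there is one.

If we find such a $g$, then $gj$ restricts to a non-injective endomorphism of $M$. We shrink $M$ by it and start again.

If no pair succeeds, then $M$ is the core. Otherwise $M$ would have a non-surjective endomorphism $f$. Take any $g_0:K_m\to M$, which exists by Lemma 1(a). Then $fg_0j$ would be non-surjective on $dom(M)$, hence non-injective, and $fg_0$ would be suitable for some pair.

There are $O(N^3)$ searches, each of cost $N^{O(d+e)}$. □

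## 4 A Matching Lower Bound

Theorem 1 squares the exponent of the chase. We now show that this is necessary. For each $k\ge2$ we define a set $\Sigma_k$ of TGDs with a single constant $0$. All its predicates have arity at most four, and $e=4$.

When we analyze a chase sequence from an instance $I$, we call the elements of $dom(I)\cup\{0\}$ *old* and write $n$ for their number.

### 4.1 A Chain of Tuples

The input predicates $Node$, $Edge$, $Min$, $Max$ and $Succ$ are meant to describe a linearly ordered graph. They occur in no head. The TGD
$$\alpha:\quad \textstyle\bigwedge_{i\in[k]}Node(a_i)\to\exists t\,\bigwedge_{i\in[k]}T_i(t,a_i)$$
creates a null for each $k$-tuple of nodes. We add full TGDs whose bodies read the components of one or two tuples through the $T_i$ and test input predicates on them. They derive:

- $First(t)$ if all components satisfy $Min$, and $Last(t)$ if all satisfy $Max$;
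- $Next(t,t')$ if, for some $j$, the components before $j$ agree, the $j$-th components satisfy $Succ$, and the later ones satisfy $Max$ in $t$ and $Min$ in $t'$;
- $Adj(t,t')$ if the $2k$ components pairwise satisfy $Edge$.

Next we create a chain of nulls labeled by the tuples. We use ternary predicates $S$, $Lab$ and $Lt$. We abbreviate $Lab(0,c,t)$ by $Lab(c,t)$ and $Lt(0,c,c')$ by $c<c'$. Further, with auxiliary variables $g,c_0,t_0$, let
$$Step(c,c'):=S(g,c,c'),\ Lab(g,c,t_0),\ Lab(g,c_0,t_0),\ Lt(g,c_0,c).$$
The constraints are
$$\begin{aligned}
\beta_1:\ &First(t)\to Lab(0,t),\ S(0,0,0)\\
\beta_2:\ &S(0,c,c),\ Lab(c,t),\ Next(t,t')\to\exists c',g,c_0,t_0\ Step(c,c')\\
\beta_3:\ &Step(c,c'),\ Lab(c,t),\ Next(t,t')\to Lab(c',t')\\
\beta_4:\ &Step(c,c')\to c<c',\ Ix(0,c)\\
\beta_5:\ &Step(c,c'),\ c'<c''\to c<c''\\
\beta_6:\ &0<c\to S(0,c,c).
\end{aligned}$$
The point of $Step$ is that $\beta_2$ becomes satisfied, with $g=0$ and $c'=c$, as soon as a label repeats. We call a null $c'$ created by $\beta_2$ a *link*, and $c$ its *parent*. The remaining constraints of $\Sigma_k$ will add no atoms that these bodies read, and no atoms $Ix(0,\cdot)$.

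**Lemma 3.** In every chase sequence there are $O(n^{k+1})$ links. Every $c$ in an atom $Lab(c,t)$ or $Ix(0,c)$ is old or a link. If $c<c'$ holds and $c'$ is old, then $c$ is old.

**Proof.** Inspecting the $S$-atoms shows that $Step(c,c')$ holds only if both values are old, or $c=c'$, or $c$ is the parent of $c'$. By induction, all values in the roles of $c,c',c''$ are old or links. Induction over $\beta_4$ and $\beta_5$ gives the last claim.

The only universal variable in the head of $\beta_2$ is $c$. So each value is the parent of at most one link, and the links form at most $n$ paths. Let $c_1,c_2,\dots$ be one of them. An atom $c<c_j$ can only be derived by walking back along the path with $\beta_4$ and $\beta_5$, one parent at a time. Hence, once $0<c_j$ is present, so is $c_i<c_j$ for every $i<j$.

This is the case whenever $\beta_2$ fires at $c_j$, because $S(0,c_j,c_j)$ can only come from $\beta_6$. Let $t_j$ be the label used in that step. If $t_i=t_j$ for some $i<j$, the head would already be satisfied by $(c',g,c_0,t_0)=(c_j,0,c_i,t_i)$. So the labels $t_j$ are distinct. Each is old or created by $\alpha$, so there are at most $n+n^k$ of them. □

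### 4.2 The Clique Constraints

A *run* of length $j$ under $u$ is a tuple that satisfies
$$Run_j(u,x_1,\dots,x_j):=\textstyle\bigwedge_{i\le j}V_i(u,x_i),\ \bigwedge_{i<i'\le j}E_{ii'}(u,x_i,x_{i'}).$$
We use three further abbreviations. Each occurrence of $\Psi_i$ has its own variable $v$.
$$\begin{aligned}
\Phi&:=R(p,u,s,\omega),\ Run_k(u_0,\bar x),\ \textstyle\bigwedge_{i\in[k]}C_i(p,x_i,y_i)\\
\Psi_i(z,c)&:=W_i(p,y_i,z,v),\ Ix(v,c),\ c<\omega\\
A_i(z)&:=V_i(u,z),\ D_i(p,z),\ C_i(p,z,y_i),\ \textstyle\bigwedge_{j>i}E_{ij}(u,z,y_j).
\end{aligned}$$
The remaining constraints are the following, for all $i,j\in[k]$, with $i<j$ in $\gamma_7$.
$$\begin{aligned}
\gamma_1:\ &Lab(\omega,t),\ Last(t)\to\exists u\ Root(u,\omega)\\
\gamma_2:\ &Root(u,\omega),\ Run_{j-1}(u,\bar x)\to\exists x_j\ V_j(u,x_j),\ \textstyle\bigwedge_{l<j}E_{lj}(u,x_l,x_j)\\
\gamma_3:\ &Root(u_0,\omega),\ Run_k(u_0,\bar x)\to\exists p,u,s\ R(p,u,s,\omega),\ R(s,u,s,\omega),\ \textstyle\bigwedge_lD_l(p,x_l)\\
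\gamma_4:\ &D_i(p,x)\to\exists y\ C_i(p,x,y)\\
\gamma_5:\ &C_i(p,x,y),\ Ix(0,c)\to\exists z,v\ W_i(p,y,z,v),\ Ix(v,c)\\
\gamma_6:\ &\Phi,\ \Psi_i(z,c)\to Root(u,\omega),\ \textstyle\bigwedge_lA_l(y_l),\ A_i(z),\ D_i(s,z),\ C_i(s,z,z),\ W_i(s,z,z,0)\\
\gamma_7:\ &\Phi,\ \Psi_i(z,c),\ \Psi_j(z',c'),\ Lab(c,t),\ Lab(c',t'),\ Adj(t,t')\to E_{ij}(u,z,z').
\end{aligned}$$

Informally, $\gamma_2$ creates a run and $\gamma_3$ records it at $p$. The other constraints build a $k$-partite graph under the new root $u$. Part $i$ contains a vertex for each tuple, and also a vertex $y_i$ that extends every run and so prevents further steps under $u$. The twin $s$ of $p$ records only the tuple vertices. Hence $p$ can be mapped to $s$ exactly if some run avoids all $y_i$.

For a simple graph $G$ with at least two nodes, let $I_G$ be the ground instance that describes $G$ with some linear order. The nodes are constants other than $0$.

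**Lemma 4.** There is a terminating chase sequence from $I_G$, computable in time $n^{O(k)}$. The core of its result contains one $R$-atom if $G$ has a clique of size $k^2$, and two otherwise.

**Proof.** First exhaust the constraints of Section 4.1. This yields a chain that starts at $0$, ends in some $\omega$, and is labeled by the tuples in lexicographic order. No label repeats. The atoms $Ix(0,c)$ and $c<\omega$ hold exactly for the chain elements $c\ne\omega$.

Next, apply $\gamma_1$ to create $u_0$, then $\gamma_2$ to create $x_1,\dots,x_k$, then $\gamma_3$ to create $p,u,s$, and $\gamma_4$ to create $y_1,\dots,y_k$. Apply $\gamma_5$ to create $z_{i,c},v_{i,c}$ for all $i$ and $c<\omega$, and put $Z_i:=\{z_{i,c}\mid c<\omega\}$. Finally, exhaust $\gamma_6$ and $\gamma_7$ at $R(p,u,s,\omega)$ with the run $\bar x$. These steps add exactly the following atoms, where $i<j$:

- $Root(u_0,\omega)$, $Run_k(u_0,\bar x)$, $Root(u,\omega)$, $R(p,u,s,\omega)$ and $R(s,u,s,\omega)$;
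- $V_i(u,x)$ and $E_{ij}(u,x,y_j)$ for $x\in Z_i\cup\{y_i\}$;
- $E_{ij}(u,z_{i,c},z_{j,c'})$ whenever the labels of $c$ and $c'$ satisfy $Adj$;
- $D_i(p,x)$ and $C_i(p,x,y_i)$ for $x\in Z_i\cup\{x_i,y_i\}$;
- $W_i(p,y_i,z_{i,c},v_{i,c})$ and $Ix(v_{i,c},c)$;
- $D_i(s,z)$, $C_i(s,z,z)$ and $W_i(s,z,z,0)$ for $z\in Z_i$.

The result $U$ is a model. Under $u$, the value $y_j$ witnesses $\gamma_2$. The triple $(p,u,s)$ witnesses $\gamma_3$ under both roots. Every $D$-atom has its $C$-atom, and $(z,0)$ witnesses $\gamma_5$ for $C_i(s,z,z)$. A match of $\gamma_6$ or $\gamma_7$ at $R(p,u,s,\omega)$ has one of the heads already added. A match at $R(s,u,s,\omega)$ uses a run $\bar z\in Z_1\times\dots\times Z_k$ under $u$, and all its head atoms are in the list.

Such a run $\bar z$ exists if and only if $G$ has a clique of size $k^2$. Omitting the last tuple does no harm, since its components are all equal.

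Suppose $\bar z$ exists. Map $u_0$ to $u$, $p$ to $s$, each $v_{i,c}$ to $0$, and all of $Z_i\cup\{x_i,y_i\}$ to $z_i$. Fix all other values. By the list, this is an endomorphism of $U$. Its image has one $R$-atom, and so has the core.

Conversely, suppose a retraction $f$ leaves only one $R$-atom. This must be $R(s,u,s,\omega)$, because of its repeated argument, so $f(p)=s$. The atoms $D_i(p,x_i)$ force $f(x_i)\in Z_i$. Then $f(\bar x)$ is a run in $Z_1\times\dots\times Z_k$. □

### 4.3 Arbitrary Instances and Orders

It remains to bound the chase on instances that may contain arbitrary atoms of all predicates. Fix any chase sequence. Call a triple $(p,u,s)$ created by $\gamma_3$ a *family*. Every $R$-atom belongs to $I$ or is one of the two atoms of a family. We use two observations.

- **(O1)** The constraint $\gamma_6$ adds a $D$-atom only together with a matching $C$-atom. So $\gamma_4$ fires only on $D$-atoms from $I$ or from $\gamma_3$, at most once on each.
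- **(O2)** When $\gamma_6$ adds the first $C_i$-atom with first argument $p$ and third argument $y$, it also adds $W_i(p,y,y,0)$. This satisfies $\gamma_5$ at $(p,y,c)$ for every $c$. So $\gamma_5$ fires only for pairs $(p,y)$ in $C_i$-atoms from $I$ or from $\gamma_4$, at most once for each $i$ and $c$.

**Lemma 5.** Let $(p,u,s)$ be a family with atom $R(p,u,s,\omega)$. All atoms $C_i(p,\cdot,\cdot)$ have the same third argument. No step applies $\gamma_2$ or $\gamma_3$ under the root $u$, and no step applies $\gamma_6$ or $\gamma_7$ at $R(s,u,s,\omega)$.

**Proof.** By (O1), $\gamma_4$ fires at most once for $p$ and each $i$, creating a null $y_i$. As $p$ is not the third argument of an $R$-atom, $\gamma_6$ can only repeat $y_i$ in the atoms $C_i(p,\cdot,\cdot)$, and it adds no atom $W_i(p,\dots)$. This proves the first claim. By (O1) and (O2), neither $\gamma_4$ nor $\gamma_5$ fires for $s$.

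Consider the instance just before the first step that contradicts the other claims. Every $Root$-, $V$- or $E$-atom with first argument $u$ was added by $\gamma_6$ or $\gamma_7$ at $R(p,u,s,\omega)$, with the tuple $\bar y$ above. The same holds for every $D$-, $C$- or $W$-atom with first argument $s$.

Suppose the step applies $\gamma_2$ or $\gamma_3$ under $u$. Its $Root$-atom is $Root(u,\omega)$, which was added together with all atoms $V_j(u,y_j)$. Every atom $V_i(u,x)$ was added together with $A_i(x)$. So $y_j$ witnesses $\gamma_2$ and $(p,u,s)$ witnesses $\gamma_3$, a contradiction.

Suppose the step applies $\gamma_6$ or $\gamma_7$ at $R(s,u,s,\omega)$, with a run $\bar z$ in $\Phi$. Its $C$- and $W$-atoms have the form $C_i(s,z_i,z_i)$ and $W_i(s,z_i,z_i,0)$. They were added together with $D_i(s,z_i)$, $V_i(u,z_i)$ and $Root(u,\omega)$.

Each $z_i$ was created by $\gamma_5$ for $p$. By induction over the preceding steps, using (O1) and (O2), it occurs only in atoms with first argument $p$, $s$ or $u$. So $\bar z$ is a run under $u$. Its $E$-atoms and the atoms just listed include the whole head, again a contradiction. □

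A root that is given in $I$ need not have unique vertices $y_i$, so the chase may enumerate all runs under it. The purpose of the chain is that such a root sees only $O(n^3)$ vertices instead of $n^k$.

**Lemma 6.** There is an absolute constant $\eta$ such that $\Sigma_k$ has degree $\eta k$, and a terminating chase sequence can be computed for every instance in time $O(n^{\eta k})$.

**Proof.** A root is old, or created by $\gamma_1$, or belongs to a family. Lemma 5 deals with the last case.

*Roots created by $\gamma_1$.* By Lemma 3 there are $O(n^{k+1})$ of them. Only $\gamma_2$ adds $V$- and $E$-atoms under such a root. By induction it has at most one run of each length, and so it causes at most one step of $\gamma_3$.

*Old roots.* If $u$ is old, then $Root(u,\omega)$ implies that $\omega$ is old. Also, $\gamma_6$ and $\gamma_7$ add atoms under $u$ only at $R$-atoms of $I$.

Let $X$ consist of the old values, the nulls created by $\gamma_4$ for old $p$, and the nulls $z$ created by $\gamma_5$ for old $p$ and old $c$. By (O1) and (O2), $|X|=O(n^3)$. For old $p$ we claim:

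1. $C_i(p,x,y)$ implies $x,y\in X$.
2. $W_i(p,y,z,v)$ and $Ix(v,c)$ with $c$ old imply $z\in X$.

Both hold in $I$. A step of $\gamma_4$ preserves them by (O1). A step of $\gamma_5$ preserves them because its fresh null $v$ occurs in only one $Ix$-atom. A step of $\gamma_6$ that adds atoms with old first argument uses an $R$-atom of $I$. There $\omega$ is old, so $c<\omega$ implies by Lemma 3 that $c$ is old. By induction $z$ and all $y_i$ lie in $X$, and the claim is preserved.

Consequently, under an old root, $\gamma_6$ and $\gamma_7$ add $V$- and $E$-atoms only on elements of $X$. Every other vertex $x$ under this root was created by $\gamma_2$, and its only atoms $E_{ij}(u,\cdot,x)$ are those created with it. So a run extends only by an element of $X$ or by the at most one null created for that very run. Each old root thus has at most $(|X|+1)^k=O(n^{3k})$ runs of each length.

*Length.* Altogether, $\gamma_2$ and $\gamma_3$ fire $O(n^{3k+2})$ times. By (O1), (O2) and Lemma 3, $\gamma_4$ and $\gamma_5$ fire $O(n^{4k+3})$ times. So the sequence contains $n^{O(k)}$ values. Arities are at most four and every step adds an atom, so the length is $n^{O(k)}$.

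*Time.* It suffices to find a violation in time $n^{O(k)}$. A head can be tested in this time because $e=4$. In the bodies of the tuple constraints, all but two variables range over old values. The bodies of $\beta_1,\dots,\beta_6$, $\gamma_1$, $\gamma_4$ and $\gamma_5$ have boundedly many variables.

For $\gamma_2$ and $\gamma_3$ we skip the roots of families and list the runs under the other roots, prefix by prefix. For $\gamma_6$ and $\gamma_7$ we skip the second $R$-atom of each family. At the first one, $\bar y$ is unique, and the run that created the family can serve as $(u_0,\bar x)$, which does not occur in the head. At an $R$-atom of $I$, both $\bar x$ and $\bar y$ range over $X^k$. In each case only boundedly many other variables remain. □

### 4.4 The Lower Bound

We use the following consequence of ETH. There is an $\varepsilon>0$ such that, for every sufficiently large fixed $K$, no algorithm decides in time $O(n^{\varepsilon K})$ whether an $n$-node graph has a clique of size $K$. This is due to Chen et al. [2]. The form for fixed $K$ follows from [3, Theorem 1.4], applied to complete graphs.

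**Theorem 2.** Assume ETH. There is a $\delta>0$ such that for every sufficiently large $d$ there is a set $\Sigma$ of TGDs of degree $d$, with arities at most four and $e\le4$, for which the following hold.

- A terminating chase sequence can be computed for every instance $I$ in time $O((|dom(I)|+1)^d)$.
- No algorithm that is given a ground instance $I$ and a terminating chase sequence for it computes the core of the result in time $O(|I|^{\delta d^2})$.

**Proof.** Let $k:=\lfloor d/\eta\rfloor$, $\Sigma:=\Sigma_k$ and $\delta:=\varepsilon/(8\eta^2)$, where $\eta$ is large enough to cover the time bound of Lemma 4 as well. Lemma 6 gives the degree and the first item.

For an $n$-node graph $G$ we have $|I_G|=O(n^2)$. By Lemma 4, an algorithm as in the second item would detect cliques of size $K=k^2$ in time $O(n^d+n^{2\delta d^2})$. For large $d$ we have $K\ge d^2/(4\eta^2)$, so this time is $O(n^{\varepsilon K})$. This contradicts ETH. □

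## 5 An Application

We return to the question of [12]. For a fixed set of finite degree, a terminating or failing chase sequence can be found in polynomial time by applying arbitrary steps. Theorem 1 therefore gives the following.

**Corollary 1.** Let $\Sigma$ be a fixed set of TGDs and EGDs for which the length of all chase sequences on all instances is polynomially bounded. Then the core of the chase result of a ground instance, if the chase does not fail, can be computed in polynomial time. □

The hypothesis is the conclusion that Theorems 3, 5, 6 and 7 of [12] state for c-stratified sets, safe sets, inductively restricted sets and the levels $T[k]$. Granting those theorems, the question has a positive answer. No other property of these classes is needed. Groundness cannot be dropped, since with nulls in the input the problem is NP-hard already for $\Sigma=\emptyset$.

Stratified sets may have infinite chase sequences [12, Example 4], so Corollary 1 does not apply to them. The method still does. Recall that the chase graph has an edge from $\alpha$ to $\beta$ if a step of $\alpha$ can create a new violation of $\beta$. Stratification requires every strongly connected component that contains a cycle to be weakly acyclic.

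**Corollary 2.** For a fixed stratified set of TGDs and EGDs, the core of the chase result of a ground instance, if the chase does not fail, can be computed in polynomial time.

**Proof.** Exhausting the components in topological order gives a terminating sequence unless the chase fails [12, proof of Theorem 2]. Each component has finite degree on its own. For weakly acyclic components this is shown in [5]. A TGD on no cycle never creates a new violation of itself, so its steps are bounded by its initial matches.

Composing these polynomials bounds every chase sequence that visits the components in this order, whether or not it exhausts them. The proof of Theorem 1 uses the degree only in the counting step of Lemma 2. The chase sequence considered there follows the constraints of the given sequence in order, with omissions and repetitions. So the composed bound suffices. □

## 6 Conclusions

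A polynomial bound on all chase sequences for all instances is enough to make core computation polynomial on ground inputs. The result of Gottlob and Nash thus extends to every termination condition with this guarantee. For a bounded number of existential variables per TGD, the worst-case exponent is $\Theta(d^2)$ under ETH, even if a terminating sequence is supplied. So no fixed polynomial in the cost of the chase bounds the cost of the core.

Two questions remain open. We do not know whether the quadratic exponent is already necessary inside the $T$-hierarchy. We also do not know whether it is necessary when the size of the bodies is bounded independently of $d$.
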